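# How Well Geo-Cuts Can Approximate Area in 3D, or Every Three-Dimensional Norm Is Within 3/2 of $L_1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov and Boykov [8] proved that cuts on regular 2D grids approximate length under every convex symmetric metric, and conjectured the same for area in 3D. Classical facts about zonoids rule this out: for the maximum norm, every homogeneous grid with pairwise submodular weights loses a factor of at least $3/2$. We prove that this is exactly the worst case. For every norm on $\mathbb R^3$ and every $\varepsilon>0$, we construct such a grid whose cut metric is within a factor $3/2+\varepsilon$ of the norm.

Equivalently, every three-dimensional real normed space embeds linearly in $L_1$ with distortion at most $3/2$. The best earlier bound that we know of is $(1+\sqrt5)/2$, which comes from projection constants and is the limit of that method. Our proof rests on a sharp inequality for the shadows of three-dimensional zonotopes.

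## 1. Introduction and Motivation

A minimum cut on a grid is a surface of least cost, and the edge weights decide which notion of area this cost represents. Boykov and Kolmogorov [2] found weights for Riemannian length and area. In [8] the same authors completed the planar theory: submodular weights produce a convex symmetric length plus a flux, and every such combination can be approximated. For 3D grids they obtained flux, and conjectured that arbitrary convex symmetric areas could be handled too.

**Zonoids as an obstruction:** The symmetric part of a cut metric is the support function of a *zonotope*, that is, a finite sum of segments. Limits of zonotopes are called *zonoids*. Every centrally symmetric convex body in the plane is a zonoid, but this fails in space [1]. The same connection is known for lattice spin systems [3].

So the conjecture does not hold as stated, and the useful question is by how much it fails. Some metrics have an error that survives every refinement of the grid and every enlargement of the neighborhood. We determine how large this error can be.

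**Summary of contributions:** The worst factor over all norms on $\mathbb R^3$ is exactly $3/2$ (Theorem 4.3). After rescaling, this is a relative error of $20\%$. The lower bound is known, and our contribution is the matching upper bound. The proof is constructive, and the edge weights come from one finite concave maximization.

In geometric terms, every origin-symmetric convex body $K\subset\mathbb R^3$ admits a zonoid $Z$ with $K\subset Z\subset\frac32K$. Thus no such body is farther from the zonoids than the octahedron.

We work in the model of [8], with one node per voxel and pairwise edges whose weights are locally constant. Our statements concern the resulting local cut metric. Higher-order cliques [4] and periodic weights [5] are different models, to which the lower bound does not apply.

**Related work:** Schneider [13] determined how well zonoids approximate the cross-polytope. His value in dimension three is $3/2$. We include the short proof of this case for completeness.

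As for upper bounds, John's theorem [7] and the Riemannian construction of [2] give $\sqrt3$. Projection constants give more. Write a symmetric polytope $K$ as a central section of a cube. A projection of norm $\lambda$ onto the span of $K$ maps the cube to a zonotope between $K$ and $\lambda K$. Deręgowska and Lewandowska [6] proved that the largest projection constant in dimension three is $(1+\sqrt5)/2\approx1.618$, a value first stated in [9]. Since this value is exact, a bound on projection constants cannot give $3/2$.

Our construction maximizes a volume, in the tradition of John [7] and Lewis [10], and then takes the projection body of the maximizing zonotope. Saroglou [12] proved a different sharp inclusion for projection bodies of three-dimensional zonoids. The planar function in Theorem 4.1 is the objective that defines Oja's median [11]. We also use Tarski's fixed point theorem [14] and the classical fact, going back to Dupin, that area-halving chords turn about their midpoints.

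**Organization of the paper:** Section 2 defines the approximation factor and outlines the argument. Section 3 collects the tools, and Section 4 proves the theorems. Section 5 lists the edge weights, and Section 6 gives examples.

## 2. Theoretical Framework in 3D

A flat piece of oriented surface is described by its *vector area* $\nu$, the outward unit normal multiplied by the Euclidean area. A convex symmetric metric assigns it the area $\varphi(\nu)$, where $\varphi$ is a norm on $\mathbb R^3$.

Consider the grid $\delta\mathbb Z^3$ with a finite neighborhood system $\mathcal N=-\mathcal N\subset\mathbb Z^3\setminus\{0\}$. Edges with offset $\delta e$ have weight $\delta^2w_e$. Submodularity means that $w_e+w_{-e}\ge0$.

As $\delta\to0$, a flat piece with the source on its inner side severs $\delta^{-2}(\max(\langle e,\nu\rangle,0)+o(1))$ edges of type $e$. Its limiting cost is $\sum_e w_e\max(\langle e,\nu\rangle,0)$. Pairing $e$ with $-e$, we see that the *cut metrics* are exactly the finite sums

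$$g(\nu)=\sum_k a_k|\langle e_k,\nu\rangle|+\langle\mathbf v,\nu\rangle,\qquad a_k\ge0,\quad e_k\in\mathbb Z^3,\quad \mathbf v\in\mathbb R^3. \tag{1}$$

The last term is flux. Define

$$D(\varphi)=\inf\{\lambda:\ \varphi\le g\le\lambda\varphi\ \text{ for some cut metric } g\}.$$

Replacing $g(\nu)$ by $\frac12(g(\nu)+g(-\nu))$ preserves both inequalities, so we may take $\mathbf v=0$ in this definition. The conjecture of [8] says that $D(\varphi)=1$ for all $\varphi$. We prove that $\max_\varphi D(\varphi)=3/2$.

The argument has three steps, which Section 4 takes in reverse order.

1. Volume maximization gives a cut metric that lies below $\varphi$ and equals $\varphi$ on the vectors from which it is built.
2. If this metric fell below $\frac23\varphi$ somewhere, we could split those vectors until they formed a planar point configuration with a strong equality property.
3. That property ties the configuration to a convex polygon, whose area-halving chords give a contradiction.

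## 3. Preliminaries

For planar vectors we write $[a,b]=a_1b_2-a_2b_1$. Any three planar vectors satisfy

$$[b,c]\,a+[c,a]\,b+[a,b]\,c=0. \tag{2}$$

### 3.1 Sums with Random Signs

The following elementary fact is used in both the lower and the upper bound.

**Lemma 3.1.** *Let $d_1,d_2,d_3$ be real, and let $\epsilon,\epsilon'$ be independent uniform signs. Then*

$$\mathbb E\,|d_1+\epsilon d_2+\epsilon'd_3|\ \ge\ \tfrac12\,(|d_1|+|d_2|+|d_3|).$$

*Equality holds if each $|d_i|$ is at most the sum of the other two.*

*Proof.* We may assume $d_i\ge0$. The left side is the mean of the absolute values of

$$d_1+d_2+d_3,\qquad d_1+d_2-d_3,\qquad d_1-d_2+d_3,\qquad -d_1+d_2+d_3.$$

The right side is the mean of these numbers themselves. Under the stated condition all four are nonnegative. □

### 3.2 Shadow Norms

For a finite family $Y=(y_1,\dots,y_n)$ spanning $\mathbb R^3$, put

$$S_Y(\nu)=\sum_{j,k=1}^n|\det(\nu,y_j,y_k)|=2\sum_{j<k}|\langle y_j\times y_k,\nu\rangle|. \tag{3}$$

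This is a norm. For a unit vector $\nu$, it is twice the area of the shadow of the zonotope $\sum_j\operatorname{conv}\{0,y_j\}$ on the plane $\nu^\perp$. If the $y_j$ are multiples of rational vectors, then $S_Y$ is a cut metric.

The norm does not change if we reverse a vector, delete a zero vector, or replace two vectors pointing the same way by their sum.

### 3.3 Halving Chords

Let $\Gamma$ be a convex polygon of positive area, and let $u=(\cos\alpha,\sin\alpha)$. Exactly one chord parallel to $u$ halves the area of $\Gamma$. Write its endpoints as $m(\alpha)\pm r(\alpha)$, where $r=\rho u$ and $\rho>0$. The functions $m$ and $\rho$ have period $\pi$.

Put $\omega=m+r$, and let $\chi(o)$ be the number of halving chords through a point $o\in\Gamma$. In this subsection primes denote derivatives in $\alpha$.

**Lemma 3.2.** *The map $\omega$ is a Lipschitz bijection from $\mathbb R/2\pi\mathbb Z$ onto $\partial\Gamma$, running counterclockwise. We have $\chi\ge1$ on $\Gamma$, and*

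$$\int_0^{2\pi}[r,\omega']\,d\alpha=2\int_\Gamma\chi(o)\,do,\qquad \int_0^{2\pi}[\omega,\omega']\,r\,d\alpha=\int_\Gamma\chi(o)\,o\,do. \tag{4}$$

*Proof.* Let $u^\perp=u'$, and let $G(\alpha,q)$ be the area of $\{o\in\Gamma:\langle o,u^\perp\rangle\le q\}$. Consider the pairs $(\alpha,q)$ for which the line $\langle o,u^\perp\rangle=q$ meets the interior of $\Gamma$. There the endpoints of the chord are locally Lipschitz in $(\alpha,q)$, and $G$ is $C^1$. The derivative $\partial_qG$ is the length of the chord, and $\partial_\alpha G$ is the integral of $\langle o,u\rangle$ along it.

By the implicit function theorem, the offset $q(\alpha)$ of the halving line is $C^1$, with $q'=-\langle m,u\rangle$. Hence $m$ and $r$ are Lipschitz. Differentiating $\langle m,u^\perp\rangle=q$ gives $\langle m',u^\perp\rangle=0$. So, almost everywhere,

$$[r,m']=0,\qquad [r,r']=[r,\omega']=\rho^2. \tag{5}$$

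Each boundary point is an endpoint of exactly one halving chord, so $\omega$ is a bijection. It runs counterclockwise because $[r,\omega']>0$.

When a directed line through $o$ turns by $\pi$, the areas on its two sides are exchanged. At some moment they are equal, so $\chi(o)\ge1$.

Now consider the map $(\alpha,\tau)\mapsto m+\tau u$ on the region $0\le\alpha<\pi$, $|\tau|\le\rho(\alpha)$. It takes each value $o$ exactly $\chi(o)$ times. By (5), its Jacobian has absolute value $|\tau|$. The area formula gives

$$\int_\Gamma\chi(o)\,do=\int_0^\pi\rho^2\,d\alpha,\qquad \int_\Gamma\chi(o)\,o\,do=\int_0^\pi\rho^2m\,d\alpha. \tag{6}$$

Together with (5), this proves the first identity in (4).

For the second, pair $\alpha$ with $\alpha+\pi$ and use (5):

$$\int_0^{2\pi}[\omega,\omega']\,r\,d\alpha=\int_0^\pi\big([m+r,m'+r']-[m-r,m'-r']\big)\,r\,d\alpha=2\int_0^\pi[m,r']\,r\,d\alpha.$$

By (5) and (2),

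$$[m,r']\,r+[m,r]\,r'=\big([m,r]\,r\big)',\qquad [m,r']\,r-[m,r]\,r'=\rho^2m.$$

Add these equations and integrate over $[0,\pi]$. Since $[m,r]\,r$ has period $\pi$, we get $2\int_0^\pi[m,r']\,r\,d\alpha=\int_0^\pi\rho^2m\,d\alpha$. Now apply (6). □

## 4. The Exact Approximation Factor

We start with the planar configuration to which the problem will be reduced.

**Theorem 4.1.** *Let $\eta_1,\dots,\eta_n$ be distinct points of $\mathbb R^2$ with weights $p_i>0$, and let*

$$F(z)=\sum_{j,k}p_jp_k\,\big|[\eta_j-z,\eta_k-z]\big|.$$

*If $F(\eta_i)=c$ for every $i$, then $F(z)\ge\frac23c$ for every $z\in\mathbb R^2$.*

*Proof.* Suppose that $F(z_0)<\frac23c$. Then $c>0$, so the points are not collinear. After scaling the weights and translating the plane, we may assume that $\sum p_i=1$ and $\sum p_i\eta_i=0$.

**A polygon.** The function $F$ is convex and tends to infinity at infinity. Since $F(z_0)<c$, the set $\{F\le c\}$ is a convex body with boundary $\{F=c\}$. All the $\eta_i$ lie on this boundary. The origin is interior to their convex hull, so they have distinct directions. Number them counterclockwise. Then

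$$[\eta_j-\eta_i,\eta_k-\eta_i]\ge0\quad\text{whenever } i,j,k \text{ are in cyclic order}. \tag{7}$$

The vectors $p_i\eta_i$ are in angular order and sum to zero. They are therefore the consecutive sides of a convex polygon $\Gamma$, of area $A>0$. Let $\gamma:\mathbb R/\mathbb Z\to\partial\Gamma$ traverse side $i$ with velocity $\dot\gamma=\eta_i$ for time $p_i$. Translate $\Gamma$ so that $\int\gamma\,ds=0$. Then $\int[\gamma,\dot\gamma]\,ds=2A$ and

$$F(z)=\iint\big|[\dot\gamma(s)-z,\dot\gamma(t)-z]\big|\,ds\,dt.$$

Let $\sigma(s,t)=-\sigma(t,s)$ be measurable with $|\sigma|\le1$, and put $h(s)=\int\sigma(s,t)\dot\gamma(t)\,dt$. Expanding the bracket and using antisymmetry, we get

$$F(z)\ \ge\ \iint\sigma(s,t)\,[\dot\gamma(s)-z,\dot\gamma(t)-z]\,ds\,dt\ =\ \int[\dot\gamma(s)-2z,\,h(s)]\,ds. \tag{8}$$

We apply (8) to two kernels.

**The first kernel.** Fix $s_0$ and take $\sigma(s,t)=\operatorname{sgn}(t-s)$ for $s,t\in[s_0,s_0+1)$. Then $h(s)=2(\gamma(s_0)-\gamma(s))$, and (8) becomes

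$$F(z)\ge4A+4[\gamma(s_0),z]. \tag{9}$$

Suppose that $\gamma(s_0)$ lies in the relative interior of side $i$, and take $z=\eta_i$. By (7), equality holds in (8), and hence in (9). So $c=4A+4[\gamma,\dot\gamma]$ almost everywhere. Integrating over $s$ and substituting back, we obtain

$$c=12A,\qquad[\gamma,\dot\gamma]=2A\ \text{ almost everywhere}. \tag{10}$$

In the coordinates $o=\tau\gamma(s)$, $0\le\tau\le1$, the area element of $\Gamma$ is therefore $2A\tau\,d\tau\,ds$. It follows that

$$\int_\Gamma o\,do=\frac{2A}3\int\gamma\,ds=0. \tag{11}$$

Our assumption now reads $F(z_0)<8A$. By (9), we have $[o,z_0]<A$ on $\partial\Gamma$. By convexity,

$$[o,z_0]<A\quad\text{for all }o\in\Gamma. \tag{12}$$

**The second kernel.** Use Lemma 3.2 to define the angle $\alpha(s)$ by $\gamma(s)=\omega(\alpha(s))$. Take

$$\sigma(s,t)=\operatorname{sgn}\sin\big(\alpha(t)-\alpha(s)\big).$$

Then $h=2(\omega(\alpha+\pi)-\omega(\alpha))=-4r$. Since $\gamma$ is bi-Lipschitz, $s$ is an increasing Lipschitz function of $\alpha$. We have $\dot\gamma\,ds=\omega'\,d\alpha$, and (10) gives $2A\,ds=[\omega,\omega']\,d\alpha$. Thus (4) yields

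$$\int[\dot\gamma,h]\,ds=8\int_\Gamma\chi(o)\,do,\qquad\int h\,ds=-\frac2A\int_\Gamma\chi(o)\,o\,do.$$

Substituting in (8), we find

$$F(z_0)\ \ge\ \int_\Gamma\chi(o)\Big(8-\frac4A[o,z_0]\Big)\,do.$$

The factor in parentheses is positive by (12), and $\chi\ge1$. We may therefore replace $\chi$ by $1$. By (11), the resulting integral equals $8A$. This contradicts $F(z_0)<8A$. □

The next theorem removes the equality hypothesis. It says that the values of a shadow norm on its own generators control it everywhere.

**Theorem 4.2.** *Let $Y=(y_1,\dots,y_n)$ span $\mathbb R^3$, and let $f$ be a linear functional with $|f(y_j)|\le S_Y(y_j)$ for all $j$. Then $|f|\le\frac32S_Y$ on $\mathbb R^3$.*

*Proof.* Suppose that for some $x$ the numbers $c=f(x)$ and $a=S_Y(x)$ satisfy $c>\frac32a$. Write vectors as $(t,\theta)\in\mathbb R\times\mathbb R^2$. After a linear change of coordinates of determinant $\pm1$, we may assume that $x=(1,0)$ and $f(t,\theta)=ct$. In these coordinates

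$$\det\big((t,\theta),(t',\theta'),(t'',\theta'')\big)=t[\theta',\theta'']+t'[\theta'',\theta]+t''[\theta,\theta']. \tag{13}$$

Delete the zero vectors and write $y_j=(t_j,\theta_j)$. No $\theta_j$ vanishes, since otherwise the hypothesis would give $c\le a$. The $\theta_j$ span the plane, so $N(\theta)=\sum_k|[\theta,\theta_k]|$ is a norm. Put $N_j=N(\theta_j)>0$. Then

$$\sum_jN_j=\sum_{j,k}\big|[\theta_j,\theta_k]\big|=a. \tag{14}$$

**Splitting the generators.** Let $I=(I_1,\dots,I_n)$ be a tuple of compact intervals with $t_j\in I_j$. Denote the endpoints of $I_j$ by $t_j^-\le t_j^+$. Write $t_j=(1-\beta_j)t_j^-+\beta_jt_j^+$, taking $\beta_j=0$ if $I_j$ is a point. Replace each $y_j$ by the two vectors

$$(1-\beta_j)\,(t_j^-,\theta_j),\qquad\beta_j\,(t_j^+,\theta_j). \tag{15}$$

Their sum is $y_j$, so the new family spans $\mathbb R^3$. Its shadow norm is

$$S_I(\nu)=\sum_{j,k}\mathbb E\,\big|\det\big(\nu,(T_j,\theta_j),(T'_k,\theta_k)\big)\big|.$$

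Here $T_j$ takes values in $\{t_j^-,t_j^+\}$ and has mean $t_j$, and $(T_k')$ is an independent copy of $(T_k)$. We need two properties.

- *$S_I$ is nondecreasing under inclusion of intervals.* For a convex function $H$, the mean $\mathbb EH(T_j)$ is the value at $t_j$ of the chord of $H$ over $I_j$. This value cannot decrease when $I_j$ grows. Apply this to $T_j$ and then to $T_k'$. In particular, $S_I\ge S_Y$.
- *$S_I(x)=a$.* This follows from (13) and (14). Consequently $t\mapsto S_I(t,\theta)$ is $a$-Lipschitz.

Define

$$J_i(I)=\{t\in\mathbb R:\ c|t|\le S_I(t,\theta_i)\}.$$

The function $S_I(t,\theta_i)-c|t|$ is positive at $t=0$. Since $c>a$, it decreases strictly to $-\infty$ as $t$ moves away from $0$ in either direction. Thus $J_i(I)$ is a compact interval with $0$ in its interior, and equality holds at its endpoints. It contains $t_i$ because $S_I\ge S_Y$. The map $J=(J_1,\dots,J_n)$ preserves inclusion.

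**A barrier.** For large $M$, let $I^M_j$ be the interval with endpoints $\pm MN_j$. Then $T_j/M=\pm N_j$, with probabilities that tend to $\frac12$ as $M\to\infty$. By (13), for either choice of sign,

$$\lim_{M\to\infty}\frac{S_{I^M}(\pm MN_i,\theta_i)}M=\sum_{j,k}\mathbb E\,\Big|N_i[\theta_j,\theta_k]+\epsilon N_j[\theta_k,\theta_i]+\epsilon'N_k[\theta_i,\theta_j]\Big|.$$

By (2), the vectors $[\theta_j,\theta_k]\theta_i$, $[\theta_k,\theta_i]\theta_j$ and $[\theta_i,\theta_j]\theta_k$ sum to zero. Their $N$-norms therefore satisfy the triangle inequalities, so the equality case of Lemma 3.1 applies to every summand. By (14), the limit equals

$$\frac12\sum_{j,k}\Big(N_i\big|[\theta_j,\theta_k]\big|+N_j\big|[\theta_k,\theta_i]\big|+N_k\big|[\theta_i,\theta_j]\big|\Big)=\frac32\,aN_i<cN_i.$$

Hence, for all sufficiently large $M$, neither of the points $\pm MN_i$ lies in $J_i(I^M)$. This gives $J_i(I^M)\subset I_i^M$ for every $i$. Fix such an $M$.

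**A fixed point.** The tuples $I$ with $t_j\in I_j\subset I_j^M$ form a complete lattice under inclusion, and $J$ maps this lattice into itself. Tarski's theorem [14] states that an order-preserving self-map of a complete lattice has a fixed point. Take $I$ with $J(I)=I$.

All endpoints $t_j^\pm$ are now nonzero and satisfy $S_I(t_j^\pm,\theta_j)=c|t_j^\pm|$. So every nonzero vector in (15) has the form $\pm p\,(1,\eta)$ with $p>0$ and $S_I(1,\eta)=c$. Delete the zero vectors, discard the signs, and merge vectors with the same $\eta$. This produces distinct points $\eta_i$ and positive weights $p_i$ with

$$S_I(1,z)=\sum_{j,k}p_jp_k\,\big|[\eta_j-z,\eta_k-z]\big|=F(z).$$

We have $F(\eta_i)=c$ for all $i$, while $F(0)=S_I(x)=a<\frac23c$. This contradicts Theorem 4.1. □

**Theorem 4.3.**

*(1) Let $\varphi$ be a norm on $\mathbb R^3$ whose unit ball is a polytope with rational vertices $\pm b_1,\dots,\pm b_n$. Then some symmetric cut metric $g$ with at most $\binom n2$ pairs of opposite edge directions satisfies $\varphi\le g\le\frac32\varphi$.*

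*(2) Every norm $\varphi$ on $\mathbb R^3$ has $D(\varphi)\le\frac32$.*

*(3) The maximum norm has $D(\|\cdot\|_\infty)=\frac32$.*

*Proof.* (1) Choose $p$ to maximize

$$V(p)=\sum_{i,j,k}p_ip_jp_k\,|\det(b_i,b_j,b_k)|\qquad\text{subject to } p_i\ge0,\ \ \sum_ip_i=1. \tag{16}$$

The maximum $V$ is positive, so $Y=(p_1b_1,\dots,p_nb_n)$ spans $\mathbb R^3$. We have $\partial V/\partial p_i=3S_Y(b_i)$ and $\sum_ip_iS_Y(b_i)=V$. The first-order optimality conditions therefore give

$$S_Y(b_i)\le V\ \text{ for all } i,\qquad S_Y(b_i)=V\ \text{ if }p_i>0. \tag{17}$$

The first condition and convexity imply $S_Y\le V\varphi$.

Now let $f$ be any linear functional with $|f|\le\varphi$. By the second condition,

$$|Vf(p_ib_i)|\le Vp_i=S_Y(p_ib_i)\quad\text{for all } i.$$

Theorem 4.2 gives $V|f|\le\frac32S_Y$. Taking the supremum over $f$ yields $V\varphi\le\frac32S_Y$. Hence

$$g=\frac3{2V}\,S_Y \tag{18}$$

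satisfies $\varphi\le g\le\frac32\varphi$. By (3), it is a cut metric with the stated number of directions.

(2) For every $\varepsilon>0$ there is a norm $\tilde\varphi$ as in part (1) with $\varphi\le\tilde\varphi\le(1+\varepsilon)\varphi$. Apply part (1) to it.

(3) Apply Lemma 3.1 to the coordinates of each $e_k$ in formula (1) of Section 2, and sum with weights $a_k$. Every symmetric cut metric then satisfies

$$\sum_{\epsilon,\epsilon'=\pm1}g(1,\epsilon,\epsilon')\ \ge\ 2\big(g(1,0,0)+g(0,1,0)+g(0,0,1)\big). \tag{19}$$

If $\|\cdot\|_\infty\le g\le\lambda\|\cdot\|_\infty$, this gives $4\lambda\ge6$. Part (2) supplies the matching upper bound. □

**Corollary 4.4.** *Every origin-symmetric convex body $K\subset\mathbb R^3$ admits a zonoid $Z$ with $K\subset Z\subset\frac32K$. Every three-dimensional real normed space embeds linearly in an $L_1$ space with distortion at most $\frac32$. Both constants are optimal.*

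*Proof.* Apply Theorem 4.3(2) to the support function $\varphi$ of $K$. We obtain centered zonotopes $Z_k$ with $K\subset Z_k\subset(\frac32+\frac1k)K$. By Blaschke's selection theorem, a subsequence converges to the required zonoid $Z$.

The support function of a centered zonoid has the form $\int|\langle u,\nu\rangle|\,d\mu(u)$ for a finite positive measure $\mu$ on the sphere [1]. So $\nu\mapsto\langle\cdot,\nu\rangle$ embeds $(\mathbb R^3,\varphi)$ in $L_1(\mu)$ with distortion at most $\frac32$.

Finally, let $T:\mathbb R^3\to L_1$ be any linear map. Applying Lemma 3.1 pointwise shows that $g(\nu)=\|T\nu\|_1$ satisfies (19). Hence $\frac32$ is needed for the maximum norm, which is the support function of the octahedron. □

## 5. Summary of Graph Constructions

**Area in 3D:** Approximate the unit ball of $\varphi$ by a polytope with rational vertices $\pm b_i$, and solve (16). The quantity $V(p)$ is six times the volume of $\sum_ip_i\operatorname{conv}\{0,b_i\}$. By the Brunn–Minkowski inequality, $V^{1/3}$ is concave, so this is a convex optimization problem.

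For $j<k$, write $b_j\times b_k=\kappa_{jk}e_{jk}$, where $\kappa_{jk}>0$ and $e_{jk}$ is a primitive integer vector. Give the edges with offsets $\pm\delta e_{jk}$ the weight

$$\delta^2\,\frac{3\,p_jp_k\,\kappa_{jk}}V. \tag{20}$$

Add the weights when several pairs give the same offset. The resulting cut metric is (18). It meets the optimal worst-case guarantee, although a particular $\varphi$ may admit a better grid.

**Inexact weights:** Problem (16) need not be solved exactly. For any feasible $p$ with $V(p)>0$, put

$$L=\min_{i:\,p_i>0}S_Y(b_i),\qquad U=\max_iS_Y(b_i).$$

The proof of Theorem 4.3(1) gives $\frac23L\varphi\le S_Y\le U\varphi$ for the polyhedral norm $\varphi$. So the computed weights certify their own factor, namely $\frac32U/L$.

**Flux:** Flux can be added by the construction in [8], independently of the symmetric weights. The factor $3/2$ applies to the area term. We claim no relative bound for the sum of area and flux, since the two may cancel.

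## 6. Examples

**The maximum norm.** Here the $b_i$ are the four vectors $(1,\pm1,\pm1)$. The optimal weights are $p_i=\frac14$, and $V=\frac32$. Formula (20) gives weight $\delta^2/4$ to each of the twelve face-diagonal neighbors. If $|\nu_1|\ge|\nu_2|\ge|\nu_3|$, the cut metric is

$$g(\nu)=|\nu_1|+\tfrac12|\nu_2|.$$

By Theorem 4.3(3), no larger neighborhood achieves a smaller factor.

**A cube and an octahedron.** The error is visible on closed surfaces, where a constant flux contributes nothing. Under the maximum norm, the boundary of $[0,1]^3$ has area $6$, and the boundary of $\{\|x\|_1\le1\}$ has area $4$. Their cut costs are the right and left sides of (19), respectively. Thus every cut metric charges the cube at most as much as the octahedron, although the cube has $50\%$ more area.

**Smooth metrics.** For the $\ell_q$ norm, (19) gives $D\ge\frac32\cdot3^{-1/q}$. Letting $q\to\infty$ shows that the constant $3/2$ cannot be lowered for smooth, strictly convex metrics.

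**Sharpness of the intermediate theorems.** Take the points $(\pm1,0)$ and $(0,\pm1)$, each with weight $\frac14$. Then $F=\frac34$ at all four points, and $F(0)=\frac12$. So Theorem 4.1 is sharp. The vectors $y_i=\frac14(1,\eta_i)$ and the functional $f(t,\theta)=\frac34t$ show that Theorem 4.2 is sharp as well.
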